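# A SHORT PROOF OF THE PRESERVATION OF CRITICALITY FOR WEAK DIRECTIONAL PARETO MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chelmuş and Durea proved that, in Asplund spaces, a limit of weak directional Pareto minima of perturbed set-valued maps satisfies a coderivative Fermat rule. The limit map is Lipschitz-like with locally closed graph, the two constraint sets are allied, and the perturbed images approximate the limit image. We give a simpler proof. The limit point is itself a weak directional minimum, and one application of the two-set extremal principle then yields all the multipliers at once. No intersection rule for normal cones and no separate boundedness argument are needed, and the approximation hypothesis is weakened to lower Painlevé-Kuratowski convergence. An example shows that local closedness of the graph, which is tacit in the original statement, cannot be dropped.

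**Keywords:** set-valued optimization · directional minimality · stability · extremal principle · allied sets

**Mathematics Subject Classification (2010):** 54C60 · 46G05 · 90C46

## 1 Introduction

The subject of this note is the main result of Chelmuş and Durea [1, Theorem 4.7]. It concerns a convergent sequence of weak directional Pareto minima of perturbed set-valued maps $F_n$ between Asplund spaces, on a closed set $A$ and with respect to a closed set of directions $L$. The conclusion is that the limit $(\overline x,\overline y)$ is critical for the unperturbed map $F$. The assumptions are that the feasible images of $F_n$ approximate that of $F$, that $F$ is Lipschitz-like with locally closed graph, and that $A$ and $C:=\overline x+\operatorname{cone}L$ are allied.

The only earlier proof we know is the one in [1], whose dual part follows [2, Theorem 3.20]. It first builds an extremal system from the perturbed problems, using an auxiliary sequence of scales. The extremal principle then gives a normal to $A\cap C$, which is split by the fuzzy intersection rule for allied sets of [7] and [10]. A further argument by contradiction shows that the two pieces are bounded, and a second extraction of weak* limits ends the proof. A general rule for one geometric constraint, such as [3, Corollary 3.3], would not avoid these last steps, since it also produces a normal to $A\cap C$.

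We simplify the proof in two places. First, the hypotheses already force the limit to be a weak directional minimum, because the complement of an open cone is closed. The perturbations therefore leave the argument at once. Second, we never take a normal to $A\cap C$. Each constraint receives its own copy of the variable, so the extremal principle returns normals to $A$ and to $C$ that are already separate and bounded. Alliedness is used only once, to show that the multiplier is nonzero. The only results we quote are the two-set extremal principle and two textbook properties of Asplund spaces, all of which are used in [1] too.

The devices themselves are not new. Duplicating a variable is a standard technique in the theory of the extremal principle of Kruger and Mordukhovich (see [6], [9]). Multiplier rules that keep several constraints apart appear in the work of Zheng and Ng [11] and of Cuong, Kruger and Thao [3, Section 5]. Our argument for the nontriviality of the multiplier adapts the one in [1] and [2]. The contribution here is to combine these devices so that the remaining steps of the earlier proof become unnecessary.

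Section 2 fixes the notation and states the tools. Section 3 contains the elementary lemma on limits of minima and deduces from it the other theorem of [1], on the stability of minimality. Section 4 proves the main theorem and compares it with the original statement. Some final comments form Section 5.

## 2 Notation and preliminaries

Let $X$ and $Y$ be real normed spaces. Products carry the sum norm. We write $D(x,r)$ for a closed ball, $D_X$ for the closed unit ball and $S_X$ for the unit sphere. For sets $M_n$, put
$$\operatorname{Liminf}M_n:=\{y\mid d(y,M_n)\to0\}.$$
A set is closed around a point if its intersection with some closed ball centered there is closed.

Throughout, $Q\subset Y$ is a convex cone with nonempty interior, as the definition of weak minima requires, and
$$Q^+:=\{y^*\in Y^*\mid y^*(q)\ge0,\ \forall q\in Q\}.$$
By convexity, $\operatorname{cl}Q+\operatorname{int}Q\subset\operatorname{int}Q$. We fix $c\in Y$ and $r>0$ with $D(c,r)\subset Q$. An element of $Q^+$ is nonnegative on this ball, so
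$$r\|y^*\|\le y^*(c),\qquad\forall y^*\in Q^+.\tag{2.1}$$

Let $A\subset X$ and $L\subset S_X$ be nonempty closed sets. The set $\operatorname{cone}L:=\{t\ell\mid t\ge0,\ \ell\in L\}$ is closed, since $u\mapsto u/\|u\|$ is continuous away from $0$. Let $F:X\rightrightarrows Y$. A point $(\overline x,\overline y)\in\operatorname{Gr}F\cap(A\times Y)$ is a *weak directional Pareto minimum* for $F$ on $A$ with respect to $L$ if
$$\big(F(A\cap(\overline x+\operatorname{cone}L))-\overline y\big)\cap-\operatorname{int}Q=\emptyset.$$
The set of these points is denoted by $\operatorname{WDirMin}(F,A,L,Q)$.

For $x\in S\subset X$ and $\varepsilon\ge0$, let
$$\widehat N_\varepsilon(S,x):=\Big\{x^*\in X^*\ \Big|\ \limsup_{u\to x,\ u\in S}\frac{x^*(u-x)}{\|u-x\|}\le\varepsilon\Big\}.$$
The Fréchet normal cone is $\widehat N:=\widehat N_0$. The limiting normal cone $N(S,\overline x)$ consists of the weak* limits of sequences $x_k^*\in\widehat N_{\varepsilon_k}(S,x_k)$ with $\varepsilon_k\downarrow0$ and $S\ni x_k\to\overline x$. In particular, it contains the weak* limits of Fréchet normals at such points $x_k$. The coderivative of $F$ is given by
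$$D^*F(\overline x,\overline y)(y^*):=\{x^*\in X^*\mid(x^*,-y^*)\in N(\operatorname{Gr}F,(\overline x,\overline y))\}.$$

Arrows without a label denote norm convergence. Closed sets $S_1,S_2$ are *allied* at $\overline x\in S_1\cap S_2$ (see [7], [10]) if, whenever $S_i\ni x_{ik}\to\overline x$ and $x_{ik}^*\in\widehat N(S_i,x_{ik})$ for $i=1,2$,
$$x_{1k}^*+x_{2k}^*\to0\quad\Longrightarrow\quad x_{1k}^*\to0\ \text{ and }\ x_{2k}^*\to0.$$

The map $F$ is *Lipschitz-like* around $(\overline x,\overline y)\in\operatorname{Gr}F$ if there are $\lambda\ge0$ and open neighborhoods $U$ of $\overline x$ and $V$ of $\overline y$ such that
$$F(x')\cap V\subset F(x'')+\lambda\|x'-x''\|D_Y,\qquad\forall x',x''\in U.\tag{2.2}$$

Finite products of Asplund spaces are Asplund, and bounded sequences in the dual of an Asplund space have weak* convergent subsequences (see [9, Section 2.2]). Besides these two facts, we quote only the approximate extremal principle [9, Theorem 2.20], in the following form.

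**Theorem 2.1** *Let $Z$ be an Asplund space and let $\Omega_1,\Omega_2\subset Z$ be closed around $\overline z\in\Omega_1\cap\Omega_2$. Suppose that there is a sequence $e_k\to0$ with $\Omega_1\cap(\Omega_2-e_k)=\emptyset$ for all $k$. Then there are sequences $\Omega_i\ni z_{ik}\to\overline z$ and $z_{ik}^*\in\widehat N(\Omega_i,z_{ik})$, $i=1,2$, such that*
$$z_{1k}^*+z_{2k}^*\to0\qquad\text{and}\qquad\|z_{2k}^*\|=1.$$

The formulation in [9] provides two opposite functionals of norm $1/2$, each within $1/k$ of a Fréchet normal to the corresponding set at a point within $1/k$ of $\overline z$. To obtain the form above, keep these normals and divide both by the norm of the second, which tends to $1/2$.

The next estimate is well known (see [9, Theorem 1.43]). We include its proof.

**Lemma 2.2** *If (2.2) holds, $(u,v)\in\operatorname{Gr}F\cap(U\times V)$ and $(u^*,v^*)\in\widehat N(\operatorname{Gr}F,(u,v))$, then $\|u^*\|\le\lambda\|v^*\|$.*

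**Proof.** Let $h\in S_X$. For small $t>0$, (2.2) gives $v_t\in F(u+th)$ with $\|v_t-v\|\le\lambda t$. Hence
$$t\,u^*(h)-\lambda t\|v^*\|\le u^*(th)+v^*(v_t-v)\le o(t).$$
Divide by $t$, let $t\downarrow0$ and take the supremum over $h$. □

## 3 Convergence of minima

The following observation is folklore in the stability theory of vector optimization (see [4] and [8] for that theory). The same reasoning ends the proof of [1, Theorem 4.2].

**Lemma 3.1** *Let $M,M_n\subset Y$ with $M\subset\operatorname{Liminf}M_n$, and let $y_n\to\overline y$. If $(M_n-y_n)\cap-\operatorname{int}Q=\emptyset$ for all $n$, then $(M-\overline y)\cap-\operatorname{int}Q=\emptyset$.*

**Proof.** Given $y\in M$, choose $z_n\in M_n$, for large $n$, with $z_n\to y$. The points $z_n-y_n$ lie in the closed set $Y\setminus(-\operatorname{int}Q)$, and so does their limit $y-\overline y$. □

This lemma is all that Section 4 needs. It also gives [1, Theorem 4.2], by essentially the original argument, and we record this so that both theorems of [1] are covered. For $\mu>0$, put $L_\mu:=\{x\in S_X\mid d(x,L)\le\mu\}$.

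**Corollary 3.2** *Let $\mu>0$, let $A_n\subset X$ be nonempty closed sets, let $F_n:X\rightrightarrows Y$, and let $(x_n,y_n)\in\operatorname{WDirMin}(F_n,A_n,L_\mu,Q)$ for all $n$. Suppose that:*

*(i) $\operatorname{Gr}F\subset\operatorname{Liminf}\operatorname{Gr}F_n$ and $A\subset\operatorname{Liminf}A_n$;*

*(ii) for each $(x,y)\in\operatorname{Gr}F$ there is a neighborhood $V$ of $y$ such that, whenever $x_n'\to x$ and $x_n''\to x$, there are $\lambda_n>0$ with $\lambda_n\|x_n'-x_n''\|\to0$ and*
$$F_n(x_n')\cap V\subset F_n(x_n'')+\lambda_n\|x_n'-x_n''\|D_Y\quad\text{for large }n;$$

*(iii) $(x_n,y_n)\to(\overline x,\overline y)\in\operatorname{Gr}F\cap(A\times Y)$.*

*Then $(\overline x,\overline y)\in\operatorname{WDirMin}(F,A,L,Q)$.*

**Proof.** Put $S_n:=A_n\cap(x_n+\operatorname{cone}L_\mu)$, and take $x\in A\cap(\overline x+\operatorname{cone}L)$ and $y\in F(x)$. There are points $x_n''\to x$ with $x_n''\in S_n$ for large $n$. Indeed, if $x=\overline x$, take $x_n'':=x_n$. Otherwise any $x_n''\in A_n$ with $x_n''\to x$ will do, since
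$$\frac{x_n''-x_n}{\|x_n''-x_n\|}\to\frac{x-\overline x}{\|x-\overline x\|}\in L.$$
Choose $(x_n',y_n')\in\operatorname{Gr}F_n$ converging to $(x,y)$. By (ii), $d(y_n',F_n(x_n''))\to0$, so $y\in\operatorname{Liminf}F_n(S_n)$. Apply Lemma 3.1. □

## 4 Preservation of criticality

We now prove the main theorem.

**Theorem 4.1** *Let $X,Y$ be Asplund spaces, let $Q\subset Y$ be a convex cone with nonempty interior, and let $A\subset X$ and $L\subset S_X$ be nonempty closed sets. Let $F,F_n:X\rightrightarrows Y$ and $(x_n,y_n)\in\operatorname{WDirMin}(F_n,A,L,Q)$ for all $n$. Suppose that:*

*(i) $(x_n,y_n)\to(\overline x,\overline y)\in\operatorname{Gr}F\cap(A\times Y)$;*

*(ii) $F(A\cap(\overline x+\operatorname{cone}L))\subset\operatorname{Liminf}F_n(A\cap(x_n+\operatorname{cone}L))$;*

*(iii) $F$ is Lipschitz-like and $\operatorname{Gr}F$ is closed around $(\overline x,\overline y)$;*

*(iv) $A$ and $\overline x+\operatorname{cone}L$ are allied at $\overline x$.*

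*Then $(\overline x,\overline y)\in\operatorname{WDirMin}(F,A,L,Q)$, and there is $y^*\in Q^+\setminus\{0\}$ such that*
$$0\in D^*F(\overline x,\overline y)(y^*)+N(A,\overline x)+N(\operatorname{cone}L,0).\tag{4.1}$$

**Proof.** Put $C:=\overline x+\operatorname{cone}L$. By (i), (ii) and Lemma 3.1,
$$(F(A\cap C)-\overline y)\cap-\operatorname{int}Q=\emptyset,\tag{4.2}$$
which is the first assertion.

In $X\times X\times Y$, consider the sets
$$\Omega_1:=\{(x,x,y)\mid y\in F(x)\},\qquad\Omega_2:=A\times C\times(\overline y-\operatorname{cl}Q).$$
Both contain $\overline z:=(\overline x,\overline x,\overline y)$ and are closed around it. A point of $\Omega_1\cap(\Omega_2-(0,0,c/k))$ would give $y\in F(A\cap C)$ with $\overline y-y\in\operatorname{cl}Q+c/k\subset\operatorname{int}Q$, contrary to (4.2). So Theorem 2.1 applies. It provides Fréchet normals
$$(p_k^*,s_k^*,v_k^*)\in\widehat N(\Omega_1,(u_k,u_k,v_k)),\qquad(a_k^*,b_k^*,w_k^*)\in\widehat N(\Omega_2,(a_k,b_k,w_k))$$
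at points tending to $\overline z$. With $u_k^*:=p_k^*+s_k^*$, they satisfy
$$u_k^*+a_k^*+b_k^*\to0,\qquad v_k^*+w_k^*\to0,\qquad\|(a_k^*,b_k^*,w_k^*)\|=1.\tag{4.3}$$
Write out the definition of a Fréchet normal for $\Omega_1$, and for $\Omega_2$ with one coordinate varying at a time. Since $w_k-Q\subset\overline y-\operatorname{cl}Q$, this gives
$$(u_k^*,v_k^*)\in\widehat N(\operatorname{Gr}F,(u_k,v_k)),\quad a_k^*\in\widehat N(A,a_k),\quad b_k^*\in\widehat N(C,b_k),\quad w_k^*\in Q^+.\tag{4.4}$$

Pass to a subsequence along which $(a_k^*,b_k^*,w_k^*)$ converges weak* to some $(a^*,b^*,y^*)$. By (4.3), $(u_k^*,v_k^*)$ converges weak* to $(-a^*-b^*,-y^*)$. Hence (4.4) yields $y^*\in Q^+$ and
$$-a^*-b^*\in D^*F(\overline x,\overline y)(y^*),\qquad a^*\in N(A,\overline x),\qquad b^*\in N(C,\overline x)=N(\operatorname{cone}L,0).$$
This proves (4.1).

Finally, suppose that $y^*=0$. Then $w_k^*(c)\to0$, so $w_k^*\to0$ by (2.1). It follows in turn that $v_k^*\to0$ by (4.3), that $u_k^*\to0$ by Lemma 2.2, and that $a_k^*+b_k^*\to0$ by (4.3) again. Alliedness now gives $a_k^*\to0$ and $b_k^*\to0$, which contradicts $\|(a_k^*,b_k^*,w_k^*)\|=1$. □

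**Remark 4.2** Theorem 4.1 contains [1, Theorem 4.7]. In place of (ii), that theorem assumes that, for large $n$,
$$F(A\cap(\overline x+\operatorname{cone}L))\subset F_n(A\cap(x_n+\operatorname{cone}L))+\lambda_n\|x_n-\overline x\|D_Y,$$
where $\lambda_n\|x_n-\overline x\|\to0$. This uniform approximation implies the pointwise condition (ii). It also assumes that $Q$ is pointed and sequentially normally compact at $0$. We do not use pointedness, and the compactness condition is automatic by (2.1).

Local closedness of $\operatorname{Gr}F$ is not listed in the statement of [1, Theorem 4.7], but its proof invokes it in order to apply the extremal principle. The next example shows that it has to be read as part of that statement.

**Example 4.3** Let $X=Y=A=\mathbb R$, $Q=\mathbb R_+$ and $L=\{1\}$. Define $F$ by
$$\operatorname{Gr}F:=\{(x,y)\mid y>\min\{x,0\}\}\cup\{(0,0)\},$$
and take $F_n:=F$ and $(x_n,y_n):=(\overline x,\overline y):=(0,0)$. Since $F(\mathbb R_+)=\mathbb R_+$, the origin is a weak directional minimum. Condition (2.2) holds globally with $\lambda=2$, and alliedness is trivial because $A=\mathbb R$. Thus all the hypotheses of Theorem 4.1, and those recalled in Remark 4.2, hold except for the closedness of the graph.

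Every point of $\operatorname{Gr}F$ other than the origin is interior, so the $\varepsilon$-normals there have norm at most $\varepsilon$. The graph is a cone, so an $\varepsilon$-normal $(\alpha,\beta)$ at the origin satisfies $\alpha x+\beta y\le\varepsilon(|x|+|y|)$ on $\operatorname{cl}\operatorname{Gr}F$. Testing at $(\pm1,0)$, $(0,1)$ and $(-1,-1)$ gives $|\alpha|\le\varepsilon$ and $|\beta|\le3\varepsilon$. Therefore $N(\operatorname{Gr}F,(0,0))=\{(0,0)\}$. Hence $D^*F(0,0)(y^*)=\emptyset$ for every $y^*\ne0$, and (4.1) fails for every such $y^*$.

## 5 Concluding remarks

The proof separates the roles of the hypotheses. The convergence assumptions serve only to make the limit a weak minimum, and this step works in any normed space. The Asplund property and closedness produce the multipliers. The Lipschitz-like property and alliedness serve only to exclude $y^*=0$. In particular, under the assumptions of [1, Theorem 4.7] minimality itself is preserved, and criticality follows from it.

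The constant sequence $F_n=F$, $(x_n,y_n)=(\overline x,\overline y)$ shows that the argument also proves the Fermat rule (4.1) for any weak directional minimum satisfying (iii) and (iv) in Asplund spaces. That rule is therefore obtained here rather than quoted from [2]. As in [1], minima are global and the ordering cone is solid. For the general theory of set-valued optimization we refer to [5].
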